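\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Counting Proof of Stability for Graph Neural Networks\\
with Universal Graph Canonization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonical node labels make Graph Neural Networks (GNNs) more expressive, but one small edit to a graph can change all of its labels. Dong et al.\ introduced universal graph canonization, in which labels agree on common subgraphs, and their main theorem says that a GNN given such labels is stable. This paper proves that theorem by counting nodes. Two graphs at distance $d$ become identical, labels included, after at most $d^2$ nodes are deleted from each, and only nodes near a deleted one can change their output. The proof covers any number of arbitrary message passing layers. It needs neither a decomposition of the layers nor a Lipschitz estimate for them. It gives an explicit stability constant that is optimal in the worst case up to a factor of two. This constant replaces the one in the original proof, which fails already on stars.
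\end{abstract}

\section{Introduction}

Graph Neural Networks (GNNs) represent a graph by passing messages along its edges and pooling the resulting node embeddings \citep{gilmer}. They distinguish no more graphs than colour refinement does \citep{xu,morris}. One way past this limit is to compute a canonical order of the nodes \citep{mckay} and give each node its position as an extra feature.

The extra feature has a price. Recolouring one node can shift every position, so that similar graphs receive distant representations. \citet{dong} measure this effect by \emph{stability}, a Lipschitz condition with respect to a distance between graphs. To control it, they ask for labels that agree on the common subgraphs of a dataset, and call such a labelling a \emph{universal graph canonization}. Their main result (Theorem~3.2 there) is that a GNN using these labels is stable.

The original proof (Appendices~C and~D there) is analytic. It rewrites a layer in the sum form of \citet{xu}, introduces a class of stable multiset functions, bounds the Lipschitz constant of a multilayer perceptron, and compares aggregated messages through a chain of norm inequalities. The calculation is carried out for one layer. Our starting point is that none of these estimates is needed. It is enough to count how many node embeddings change.

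The contributions of this paper are the following. 1) We prove the stability theorem, for every depth and for arbitrary layers, by applying the definition of universality to a single common subgraph. The complete argument occupies Appendices~\ref{app:local} and~\ref{app:main} and uses no outside result. 2) The same argument gives an explicit bound, which ordinary canonization violates. 3) Small examples show that the bound is tight up to a factor of two, and correct two claims that accompany the original theorem.

\subsection{Other Related Works}

\citet{egressy} also use canonical labels as node features, and the notion of stability in \citet{dong} is modelled on \citet{wang}. \citet{sverdlov} relate the regularity of a canonization to generalization. For ordinary GNNs, \citet{chuang} and \citet{davidson} prove Lipschitz bounds in the tree mover's distance by combining Lipschitz constants layer by layer. \citet[Appendix~C.7]{zhang} note that a finite set of perturbations always admits a finite Lipschitz constant; we use this observation in Section~\ref{sec:examples}. We know of no earlier proof of the theorem on universal canonization besides the original one.

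Our tool is standard. That $r$ rounds of communication see only $r$ steps is the basis of the local model of distributed computing \citep{linial}. The closest use of it that we know for GNNs is by \citet{daigavane}, who bound the sensitivity of a sum of clipped gradients by counting the neighbourhoods that contain a given node. What we add is the reduction of the stability theorem to a count of this kind, together with the resulting constant.

\section{Message Passing and Stability of GNNs}

This section fixes the setting of \citet{dong} and records the one property of GNNs that we use. A coloured graph $G=(V,E,c)$ has a finite node set $V$, edges $E\subseteq V\times V$, and colours $c:V\to\mathbb{N}$. Its adjacency matrix is $A$, and the rows of $X$ are the one-hot encodings of its colours. Undirected graphs are those with $E$ symmetric.

\subsection{Graph Distance and Stable GNNs}

Let $G_1$ and $G_2$ have the same number of nodes. For a bijection $\pi:V_1\to V_2$, count the miscoloured nodes and the mismatched ordered pairs:
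\[
k(\pi)=\#\{v: c_1(v)\neq c_2(\pi v)\},\qquad
e(\pi)=\#\{(u,v): A_1(u,v)\neq A_2(\pi u,\pi v)\}.
\]
The Frobenius distance between the aligned adjacency matrices is $\sqrt{e(\pi)}$, so the graph distance of \citet{dong} is
\[
d(G_1,G_2)=\min_{\pi}\Big(k(\pi)+\sqrt{e(\pi)}\Big).
\]

\begin{defi}\label{def:stable}
(Stability) A vector-valued function $g$ on a dataset $\mathbb{G}=\{G_1,\dots,G_N\}$ is stable if there is $C>0$ such that $\|g(G_i)-g(G_j)\|_2\le C\,d(G_i,G_j)$ whenever $G_i$ and $G_j$ have equal size.
\end{defi}

\subsection{GNNs under Node Deletion}

A GNN with $r$ layers starts from an input vector $h_v^0$ at each node and computes
\[
h_v^{t}=\mathcal{M}_t\big(h_v^{t-1},\{\!\{h_u^{t-1}:(u,v)\in E\}\!\}\big)
\quad(1\le t\le r),\qquad
g(G)=\sum_{v\in V}h_v^r .
\]
Double braces denote a multiset. The layers $\mathcal{M}_t$ are arbitrary vector-valued functions. Renaming the nodes, with their inputs attached, does not change $g$.

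For $S\subseteq V$, let $G-S$ be the graph left after deleting $S$, in which every remaining node keeps its input. A node $v$ is \emph{within $t$ steps of $S$} if a directed path of length at most $t$ leads from $S$ to $v$. This includes the nodes of $S$.

\begin{lemma}\label{lem:local}
If $v$ is not within $t$ steps of $S$ in $G$, then $h_v^t(G)=h_v^t(G-S)$.
\end{lemma}

Appendix~\ref{app:local} gives the short induction.

\section{Universal Graph Canonization}

We now state the hypothesis on the labels and the theorem, and then discuss the size of the constant.

\subsection{The Stability Theorem}

An \emph{embedding} of a coloured graph $H$ in $G$ is an injection of nodes that preserves colours, edges and non-edges. If $H$ embeds in both $G_1$ and $G_2$, it is a \emph{common subgraph} of them.

\begin{defi}\label{def:ugc}
(Universal graph canonization) Let $\tau$ give an integer label to each node of each graph in $\mathbb{G}$, with distinct labels inside a graph. It is a universal graph canonization if every common subgraph $H$ of any $G_1,G_2\in\mathbb{G}$ has embeddings $\iota_1$ in $G_1$ and $\iota_2$ in $G_2$ such that $\tau\circ\iota_1=\tau\circ\iota_2$.
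\end{defi}

The wording in \citet{dong} leaves open whether the labels must agree on all pairs of copies of $H$ or only on some pair. We assume the weaker condition, so both readings are covered. Copies that need not be induced are covered by a remark in Appendix~\ref{app:main}.

Let $T$ be the matrix of one-hot encodings of $\tau$, and let the inputs of the GNN be the rows of the concatenation $X\oplus T$. Two quantities enter the bound:
\begin{itemize}
\item $\beta$, the largest number of nodes within $r$ steps of a single node in a graph of $\mathbb{G}$;
\item $D$, the Euclidean diameter of the set of last-layer node embeddings $h_v^r(G)$, $G\in\mathbb{G}$.
\end{itemize}
Both are finite, so neither is an additional hypothesis.

\begin{theorem}\label{thm:main}
Every GNN $g$ with inputs $X\oplus T$ from a universal graph canonization of $\mathbb{G}$ is stable. More precisely, if $G_1,G_2\in\mathbb{G}$ have $n$ nodes each and $d=d(G_1,G_2)$, then
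\begin{equation}\label{eq:main}
\|g(G_1)-g(G_2)\|_2\;\le\;D\min\{n,\,2\beta d^2\}\;\le\;D\sqrt{2\beta n}\;d .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In outline, the two inputs coincide after at most $d^2$ deletions from each graph. Each deletion is noticed by at most $\beta$ nodes, and each such node moves the sum by at most $D$.

\subsection{The Constant for Standard GNNs}

If all in-degrees and out-degrees are at most $\Delta$, then $\beta\le1+\Delta+\dots+\Delta^r$. If the last layer takes values in the unit ball, then $D\le2$. \citet{dong} work with layers of the form
\begin{equation}\label{eq:gin}
\phi\Big((1+\epsilon)f(h_v)+\sum_{u:(u,v)\in E}f(h_u)\Big),
\end{equation}
where $\phi$ is $K$-Lipschitz and $f$ is \emph{$L$-stable}. The latter means that the sums of $f$ over distinct multisets $S_1,S_2$ are distinct and differ in norm by at most $L(|S_1|+|S_2|-|S_1\cap S_2|)$. Comparing a singleton with the empty multiset gives $\|f(h)\|_2\le L$. The argument of $\phi$ thus has norm at most $L(|1+\epsilon|+\Delta)$, and a last layer of this form has
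\[
D\le 2KL(|1+\epsilon|+\Delta),
\]
whatever the earlier layers are. In both cases the constant in \eqref{eq:main} is bounded independently of the number of graphs in the dataset.

\paragraph{Readout layer}
The theorem also covers the weighted readout $\sum_vW_{\tau(v)}h_v^r$ of \citet{dong}. Since layers are arbitrary, each node can carry its label along and multiply by $W_{\tau(v)}$ in the last layer. Then $D$ is the diameter of the weighted embeddings.

\section{Examples}\label{sec:examples}

The proof does not depend on this section, which answers three questions about the strength of the result.

\medskip\noindent
\textbf{Q1:} Does the bound separate universal from ordinary canonization?\\
\textbf{Q2:} Can the constant be improved?\\
\textbf{Q3:} Are node identifiers shared across the dataset enough for stability?

\medskip
All graphs below are undirected. When the colours inside each graph are distinct, $\tau=c$ is universal under every reading above, since copies preserve colours. We write $g_{=}$ for the one-layer GNN that counts the nodes whose colour equals their label. On a node with one-hot input $x\oplus p$, both parts padded to the same length, its layer outputs $\sum_i\mathrm{ReLU}(x_i+p_i-1)$.

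\paragraph{Answer to Q1}
Yes, whereas the mere existence of $C$ does not. Existence alone has a two-line proof. If $d(G_1,G_2)=0$, Definition~\ref{def:ugc} with $H=G_1$ gives $g(G_1)=g(G_2)$. Otherwise $d(G_1,G_2)\ge1$, so any positive $C\ge\operatorname{diam}g(\mathbb{G})$ works. However, this finiteness argument applies to every isomorphism-invariant function, including a GNN with ordinary canonical labels. This is why we prove \eqref{eq:main}.

To see the separation, take edgeless graphs $G_1$ with colours $1,\dots,n$ and $G_2$ with colours $2,\dots,n+1$. Their distance is $1$. A canonization that orders nodes by colour gives $g_{=}(G_1)=n$ and $g_{=}(G_2)=0$, with $D=\beta=1$. With universal labels, \eqref{eq:main} limits the gap to $2$.

\paragraph{Answer to Q2}
In terms of $D$, $\beta$ and $n$, by at most a factor of two. Fix $m\ge1$ and $s\ge2$, and put $n=2ms$. Let $G_1$ consist of $2m$ disjoint stars of $s$ nodes each, with all $n$ colours distinct and $\tau=c$. Form $G_2$ by adding a perfect matching on the centres, so that $0<d(G_1,G_2)\le\sqrt{2m}$. Centres can be recognized from their colours. Let the first layer output $1$ at a centre adjacent to another centre, and $0$ elsewhere. Let the second take the maximum over a node and its neighbours. Then $g(G_1)=0$, $g(G_2)=n$, $D=1$ and $\beta=2s$. Any stability constant therefore satisfies
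\[
C\ge\frac{n}{\sqrt{2m}}=\sqrt{sn}=\tfrac12D\sqrt{2\beta n}.
\]
In particular, the factor $\sqrt n$ is necessary even for bounded degree.

The calculation in \citet{dong} ends with the constant $KL(1+\epsilon)$ for one layer of the form \eqref{eq:gin}. This value is not part of their theorem statement, and it is not valid. Take two stars on $n\ge3$ nodes, with leaves coloured $1,\dots,n-1$, centres coloured $n$ and $n+1$ respectively, and $\tau=c$. Their distance is $1$. Let $\epsilon\ge0$ and let $\phi$ and $f$ be the identity. Then $K=1$, and we can take $L=\sqrt2$ because the distinct input vectors are linearly independent and have norm $\sqrt2$. The leaf inputs cancel in $g(G_1)-g(G_2)$. Each centre input has coefficient $n+\epsilon$, and the two centre inputs are at distance $2$. The gap is thus $2(n+\epsilon)$, while the claimed bound is $\sqrt2(1+\epsilon)$.

\paragraph{Answer to Q3}
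No. The sufficient condition of \citet[Lemma~3.3]{dong} asks only for distinct labels that determine adjacency throughout the dataset. Take two copies of an edge with ends labelled $1,2$, coloured $1,2$ in the first copy and $2,1$ in the second. The condition holds and the distance is $0$, but $g_{=}$ takes the values $2$ and $0$. So the theorem would be false under any reading of universality that admitted these labels. Colours must count as part of a common subgraph, as they do in Definition~\ref{def:ugc}.

Lemma~\ref{lem:local} still gives a guarantee for data such as gene networks. If two samples share one labelled network and their features differ at $k$ nodes, deleting those nodes makes the inputs equal. At most $\beta k$ embeddings differ, so the outputs differ by at most $D\beta k$.

\section{Conclusion and Discussions}

Stability under universal graph canonization follows from two facts: nearby graphs have a large common subgraph, and message passing is local. Counting the affected nodes proves the theorem for all depths and all layers, with a constant that is tight in the worst case up to a factor of two. For a particular architecture, a layer-by-layer estimate may still give a better dependence on the degree, because the count charges every affected node the full diameter $D$.

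\begin{thebibliography}{13}

\bibitem[Chuang and Jegelka(2022)]{chuang}
C.-Y. Chuang and S. Jegelka.
Tree mover's distance: Bridging graph metrics and stability of graph neural networks.
\emph{NeurIPS}, 2022. arXiv:2210.01906.

\bibitem[Daigavane et~al.(2021)]{daigavane}
A. Daigavane, G. Madan, A. Sinha, A. Guha Thakurta, G. Aggarwal, and P. Jain.
Node-level differentially private graph neural networks.
arXiv:2111.15521, 2021.

\bibitem[Davidson and Dym(2024)]{davidson}
Y. Davidson and N. Dym.
On the H\"older stability of multiset and graph neural networks.
arXiv:2406.06984, 2024.

\bibitem[Dong et~al.(2024)]{dong}
Z. Dong, M. Zhang, P. R. O. Payne, M. A. Province, C. Cruchaga, T. Zhao, F. Li, and Y. Chen.
Rethinking the power of graph canonization in graph representation learning with stability.
\emph{ICLR}, 2024. arXiv:2309.00738.

\bibitem[Egressy and Wattenhofer(2022)]{egressy}
B. Egressy and R. Wattenhofer.
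Graph neural networks with precomputed node features.
arXiv:2206.00637, 2022.

\bibitem[Gilmer et~al.(2017)]{gilmer}
J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, and G. E. Dahl.
Neural message passing for quantum chemistry.
\emph{ICML}, 2017.

\bibitem[Linial(1992)]{linial}
N. Linial.
Locality in distributed graph algorithms.
\emph{SIAM Journal on Computing}, 21(1):193--201, 1992.

\bibitem[McKay and Piperno(2014)]{mckay}
B. D. McKay and A. Piperno.
Practical graph isomorphism, II.
\emph{Journal of Symbolic Computation}, 60:94--112, 2014.

\bibitem[Morris et~al.(2019)]{morris}
C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe.
Weisfeiler and Leman go neural: Higher-order graph neural networks.
\emph{AAAI}, 2019.

\bibitem[Sverdlov et~al.(2026)]{sverdlov}
Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym.
When and how to canonize: A generalization perspective.
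arXiv:2605.11008, 2026.

\bibitem[Wang et~al.(2022)]{wang}
H. Wang, H. Yin, M. Zhang, and P. Li.
Equivariant and stable positional encoding for more powerful graph neural networks.
\emph{ICLR}, 2022. arXiv:2203.00199.

\bibitem[Xu et~al.(2019)]{xu}
K. Xu, W. Hu, J. Leskovec, and S. Jegelka.
How powerful are graph neural networks?
\emph{ICLR}, 2019.

\bibitem[Zhang et~al.(2026)]{zhang}
N. Zhang, M. Cucuringu, and X. Dong.
Noisy isomorphism: Robust expressivity of graph neural networks.
arXiv:2612.10158, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
Use induction on $t$. For $t=0$, the node $v$ is not deleted and keeps its input. For $t\ge1$, neither $v$ nor any in-neighbour of $v$ is within $t-1$ steps of $S$. None of these nodes is deleted, and by induction all keep their embeddings $h^{t-1}$. So $\mathcal{M}_t$ receives the same arguments at $v$ in $G$ and in $G-S$.
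\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Choose a bijection $\pi$ that attains $d=k+\sqrt e$. Delete from $G_1$ the $k$ miscoloured nodes and one end of each of the $e$ mismatched pairs. This removes at most $k+e\le k^2+e\le d^2$ nodes. The remaining graph $H$ is a common subgraph, because $\pi$ embeds it in $G_2$.

By universality, $G_1$ and $G_2$ contain copies of $H$ with the same labels, and hence the same inputs. Rename the nodes so that both graphs have node set $V$ and these copies coincide. Then $G_1-S=G_2-S$, inputs included, for a set $S\subseteq V$ with $|S|\le d^2$.

At most $2\beta|S|$ nodes are within $r$ steps of $S$ in $G_1$ or in $G_2$. For every other node $v$, Lemma~\ref{lem:local} gives
\[
h_v^r(G_1)=h_v^r(G_1-S)=h_v^r(G_2-S)=h_v^r(G_2).
\]
Hence the sum
\[
g(G_1)-g(G_2)=\sum_{v\in V}\big(h_v^r(G_1)-h_v^r(G_2)\big)
\]
has at most $\min\{n,2\beta d^2\}$ nonzero terms, each of norm at most $D$. Since $\min\{a,b\}\le\sqrt{ab}$, this proves \eqref{eq:main}. Bounding $n$ by the largest graph size in $\mathbb{G}$ gives one constant for all pairs.
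\end{proof}

\paragraph{Remark (copies that are not induced)}
Suppose Definition~\ref{def:ugc} is weakened so that $\iota_1$ and $\iota_2$ need not preserve non-edges, and let $\Delta$ bound all in-degrees and out-degrees. The graph $H$ above arises from each $G_i$ by deleting at most $d^2$ nodes, so $G_i$ has at most $2\Delta d^2$ more edges than $H$. The copy $\iota_i(H)$ therefore spans at most that many extra edges. Deleting from $H$ one end of each extra edge, for $i=1,2$, makes both copies induced. The proof continues with $|S|\le(1+4\Delta)d^2$, and the theorem holds with $(1+4\Delta)\beta$ in place of $\beta$.

\end{document}
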